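# Boundary Control on Moving Domains by Fictitious Domain Techniques: A Sharp Condition on the Motion and a Solver of Linear Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Dirichlet problems and Dirichlet boundary control problems for a parabolic equation with bounded measurable coefficients on a moving domain. They are posed in *natural norms*: $H^{1,1/2}$ for the state and the Slobodeckij norm of $H^{1/2,1/4}$ for the control. The domain is assumed to move continuously and, uniformly in time, to satisfy a two-sided corkscrew condition and to have an Ahlfors regular boundary. Within this class we prove that the state operator is an isomorphism *if and only if* the motion is Hölder continuous with exponent $1/2$. This admits unbounded velocities as well as merging and pinch-off.

For every motion in this class with Hölder exponent $\alpha\in[1/2,1]$ we construct a least squares discretization by extended splines of arbitrary degree on a fixed Cartesian grid, with time step $\tau\sim h^{1/\alpha}$. It is *quasi-optimal* for both problems without any regularity of the solution. In multilevel coordinates, the nonzero eigenvalues of the system matrix are uniformly bounded above and below. Given $O(N)$ matrix and load entries, whose quadrature is not analyzed here, nested iteration attains any prescribed algebraic rate that the discretization error has, in $O(N)$ operations for $N$ unknowns.

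**Key words:** Optimal control, moving boundary, fictitious domain, natural norms, space-time least squares, multilevel preconditioning, nested iteration.

**AMS subject classification:** 65M60, 65M55, 49M41, 35R37.

## 1 Introduction

The model problem of this paper is to minimize

$$\mathcal J(y,u)=\tfrac\omega2\|y-y_\square\|_Z^2+\tfrac12\|u\|_U^2 \tag{1.1}$$

over all *states* $y$ and *controls* $u$ satisfying, for $t\in I:=(0,1)$,

$$\begin{aligned}\partial_ty-\nabla\cdot(\mathbf a\nabla y)+y&=f&&\text{in }\Omega(t),\\ y&=u&&\text{on }\Gamma(t):=\partial\Omega(t),\\ y(\cdot,0)&=0.\end{aligned} \tag{1.2}$$

Here $\omega>0$, the target $y_\square$ and the motion $t\mapsto\Omega(t)$ are given. The matrix $\mathbf a(x,t)$ is measurable, bounded and uniformly positive definite.

For the stationary counterpart, Kunoth [K] embedded the domain into a cube and replaced the natural norms by equivalent wavelet norms. She showed that the resulting problem can be solved up to discretization error in linear complexity. One reason given there for using a fictitious domain is the prospect of treating moving boundaries without changing the grid. We determine for which motions the natural norms still give a well-posed problem, and we carry out the program for all of these motions.

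### 1.1 Moving Domains and Natural Norms

The fictitious domain is the periodic cube $\square=(\mathbb R/\mathbb Z)^n$, $n\ge1$. For $t\in[0,1]$, let $\Omega(t)$ be a nonempty open subset of $(\frac14,\frac34)^n$. Let $d(x,t)$ be the signed distance from $x$ to $\Gamma(t)$, positive inside, and put $\delta:=|d|$. Define the subsets $Q:=\{d>0\}$ and $\Sigma:=\{d=0\}$ of $\square\times[0,1]$. The following is assumed throughout.

**(G)** The function $d$ is continuous, and there is $c_0>0$ such that for all $t$, $x\in\Gamma(t)$ and $0<r\le1$:

- the ball $B(x,r)$ contains a ball of radius $c_0r$ inside $\Omega(t)$ and another one outside $\overline{\Omega(t)}$;
- $c_0r^{n-1}\le\mathcal H^{n-1}(\Gamma(t)\cap B(x,r))\le c_0^{-1}r^{n-1}$.

Uniformly Lipschitz domains have these two properties. The motion is measured by the condition

**(H$_\alpha$)** $\quad|d(x,t)-d(x,s)|\le C_0|t-s|^\alpha$ for all $x,t,s$.

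Bounded normal velocity corresponds to $\alpha=1$. For $\alpha=1/2$ a velocity need not exist, and the topology may change. For example, the local model $\{x_1^2-x_2^2<t-t_0\}$ of two merging components satisfies (G) by scaling. Its normal velocity is at most $\frac12|t-t_0|^{-1/2}$, so it satisfies (H$_{1/2}$).

We write $\|\cdot\|$ for the norm of $L_2(\square\times I)$ and $\nabla$ for the spatial gradient. Let $V:=L_2(I;H^1(\square))$ and

$$Dv(x,t):=\Big(\int_I\frac{|v(x,t)-v(x,s)|^2}{|t-s|^2}\,ds\Big)^{1/2}.$$

The spaces $H_+$ and $H_-$, which carry a zero initial and a zero final value respectively, are defined by

$$\|v\|_+^2:=\|v\|_V^2+\|Dv\|^2+\|t^{-1/2}v\|^2,\qquad \|v\|_-^2:=\|v\|_V^2+\|Dv\|^2+\|(1-t)^{-1/2}v\|^2 .$$

Let $V^0\subset V$ and $H^0_\pm\subset H_\pm$ consist of the functions vanishing a.e. outside $Q$. Let $Y_\pm$ be the space of restrictions of $H_\pm$ to $Q$, with the quotient norm. The state is sought in $Y_+$.

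For $\xi=(x,t)$ and $\xi'=(x',t')$ put $\varrho(\xi,\xi'):=(|x-x'|^4+|t-t'|^2)^{1/4}$. With the measure $d\sigma:=d\mathcal H^{n-1}|_{\Gamma(t)}\,dt$ on $\Sigma$, the control space $U$ is defined by

$$\|u\|_U^2:=\int_\Sigma u^2\,d\sigma+\int_\Sigma\int_\Sigma\frac{|u(\xi)-u(\xi')|^2}{\varrho(\xi,\xi')^{n+2}}\,d\sigma\,d\sigma. \tag{1.3}$$

Finally, $\|v\|_Z^2:=\int_Q(|\nabla v|^2+v^2)$, $y_\square\in V$ and $f\in(H^0_-)'$.

### 1.2 Results and Earlier Work

Under (G) we prove the following.

- The operator in (1.2) is an isomorphism $H_+^0\to(H_-^0)'$ if and only if (H$_{1/2}$) holds (Theorem 3.6).
- Let (H$_\alpha$) hold with $\alpha\in[1/2,1]$. Then (1.2) and the optimality system of (1.1) have quasi-optimal discretizations by extended splines of any degree $p$ on a Cartesian grid with $\tau\sim h^{1/\alpha}$ (Theorem 3.11). The residuals are tested on a grid that is a fixed number of levels finer. The error is $O(h^p)$ whenever the solution has an extension in $H^{p+1}$.
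- Under the same assumption, and with the matrix and load entries given, nested iteration preserves an algebraic rate of the discretization error at linear cost (Theorem 4.3).

The functional (1.1) is minimized as it stands; the norm (1.3) is not exchanged for an equivalent one. For $\alpha=1$ the time step is $\tau\sim h$. For $\alpha=1/2$ one has $\tau\sim h^2$, and the main point is then stability without a velocity bound.

Weak solutions on domains with $1/2$-Hölder motion were studied by Brown, Hu and Lieberman [BHL]; see also [LMu]. The sufficiency part of Theorem 3.6 belongs to this line of work, and we do not claim it as new for graph domains. Half-order time derivatives have been used for discretizations on cylinders in [SS, SZ]. Space-time least squares and boundary integral formulations on moving domains appear in [GS] and [BHT], where a sufficiently regular map from a reference cylinder is assumed. Unfitted methods for smooth motions are developed in [LO, HLP, BDV], and isolated changes of topology are analyzed in [OR]. In the stationary case, the loss of order caused by the fictitious extension is discussed in [Mo, BBSV].

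To our knowledge, the necessity of (H$_{1/2}$) is new. We also know of no earlier unfitted method, even for smooth motions, that is proved both quasi-optimal in natural norms and solvable at linear cost.

Several tools are borrowed:

- least squares in dual norms [BLP, DKS], and stabilization by a fixed difference of levels [DK2];
- extended B-splines [HRW] and the fictitious space argument [Ne];
- Whitney-type extension from regular sets [JW];
- particle-mesh summation [HE];
- the combination of inexact gradient steps with nested iteration [K].

Section 2 collects the facts needed on the fictitious cylinder. Section 3 treats traces, well-posedness and discrete stability, and Section 4 the iterative solution.

## 2 The General Concept

As in [K], three things are required: well-posedness, a representation of the norms in $\ell_2$, and stability of the finite-dimensional systems. The second does not involve the geometry and is settled in this section.

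The constants in $\lesssim$ and $\sim$ depend only on $n,p,\alpha,c_0,C_0$, the bounds for $\mathbf a$ and, for the control problem, $\omega$. The substitution $t\mapsto1-t$, $\mathbf a\mapsto\mathbf a^T$ exchanges the signs $+$ and $-$. We therefore prove most statements for one sign only.

**The time derivative.** Let $\mu_k=(k+\frac12)\pi$, $k\ge0$, and expand

$$v=\sum_kv_k(x)\sqrt2\sin\mu_kt,\qquad\varphi=\sum_k\varphi_k(x)\sqrt2\cos\mu_kt .$$

The temporal part of $\|\cdot\|_+$ is a norm for the interpolation space halfway between $L_2$ and $\{v\in H^1(I):v(0)=0\}$. Consequently [LM, SZ],

$$\|v\|_+^2\sim\|v\|_V^2+\sum_k\mu_k\|v_k\|^2_{L_2(\square)},\qquad\|\varphi\|_-^2\sim\|\varphi\|_V^2+\sum_k\mu_k\|\varphi_k\|^2_{L_2(\square)}. \tag{2.1}$$

Smooth functions vanishing at the respective endpoint are dense. The form $\langle\partial_tv,\varphi\rangle:=\sum_k\mu_k(v_k,\varphi_k)_{L_2(\square)}$ is bounded on $H_+\times H_-$. It equals $\int\varphi\,\partial_tv$ if $v\in H^1(\square\times I)$, and $-\int v\,\partial_t\varphi$ if $\varphi\in H^1(\square\times I)$. Extending $\mathbf a$ by the identity, we set

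$$\langle Lv,\varphi\rangle:=\langle\partial_tv,\varphi\rangle+a(v,\varphi),\qquad a(v,\varphi):=\int_{\square\times I}(\mathbf a\nabla v\cdot\nabla\varphi+v\varphi).$$

The definition of $D$ gives the product rule

$$\|D(\eta v)\|\le\|\eta\,Dv\|+\|v\,D\eta\|. \tag{2.2}$$

Thus Lipschitz functions are multipliers on $H_\pm$. If $\chi$ is Lipschitz and $\chi(\cdot,1)=0$, then multiplication by $\chi$ maps $H_+$ boundedly into $H_-$. By density,

$$\langle\partial_tv,\chi v\rangle=-\tfrac12\int v^2\,\partial_t\chi,\qquad v\in H_+. \tag{2.3}$$

**Splines.** Fix $p\ge1$ and $\alpha\in[1/2,1]$. Put $h_j=2^{-j}$ and $\tau_j=2^{-\lceil j/\alpha\rceil}$, so that

$$h_j^2\le\tau_j\le h_j,\qquad\tau_j^\alpha\le h_j .$$

Let $S_j^\pm\subset H_\pm$ be the space of tensor product splines of degree $p$ and maximal smoothness on this grid that vanish at $t=0$, respectively $t=1$. These spaces are nested and have dimension $N_j\sim h_j^{-n}\tau_j^{-1}$. Their B-spline bases are written $\beta_k(x,t)=\beta_i(x)\beta_m(t)$, $k=(i,m)$. In time we use repeated end knots and omit the first or the last B-spline.

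For a spatial cell $K$, project $v$ in $L_2(K)$ onto the polynomials of coordinate degree $p$. Let $\lambda_i^K(v)$ be the coefficient of $\beta_i$ in the B-spline expansion of this polynomial. If $K\subset\operatorname{supp}\beta_i$, then $\lambda_i^K$ returns the $i$th coefficient of every spline. Fix such a cell $K_i$, and in the same way a time cell $I_m$ and a functional $\lambda_m$. The projector

$$\Pi_jv:=\sum_k(\lambda_i^{K_i}\otimes\lambda_m)(v)\,\beta_k$$

onto $S_j^\pm$ is locally $L_2$-stable. The standard direct and inverse estimates [Sch], applied in each variable and interpolated in time, give

$$\|\Pi_jv\|_V\lesssim\|v\|_V,\qquad\|\Pi_jv\|_\pm\lesssim\|v\|_\pm,\qquad\|v-\Pi_jv\|\lesssim\tau_j^{1/2}\|v\|_\pm, \tag{2.4}$$

$$\|v\|_\pm\lesssim h_j^{-1}\|v\|,\qquad\|\partial_tv\|\lesssim\tau_j^{-1/2}\|v\|_\pm\qquad(v\in S_j^\pm), \tag{2.5}$$

$$\|v-\Pi_jv\|_\pm\lesssim h_j^p\|v\|_{H^{p+1}(\square\times I)}\qquad(v\in H_\pm\cap H^{p+1}(\square\times I)). \tag{2.6}$$

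**Representation in $\ell_2$.** We denote the Euclidean norm by $|\cdot|$.

**Proposition 2.1** *There is a linear map $T_j$ from a Euclidean space of dimension $O(N_j)$ onto $S_j^\pm$ such that $\|v\|_\pm\sim\min\{|\mathbf x|:T_j\mathbf x=v\}$. Both $T_j$ and its transpose can be applied in $O(N_j)$ operations. In particular, for functionals $g$ on $S_j^\pm$,*

$$|g|_j:=|T_j^Tg|\sim\sup_{v\in S_j^\pm}\frac{g(v)}{\|v\|_\pm}. \tag{2.7}$$

**Proof:** This is the BPX construction [BPX] with semicoarsening, cf. [GO]. Let $\Delta^x_l$ and $\Delta^t_m$ be the differences of consecutive $L_2$-projectors onto the dyadic spline spaces in space and in time. The multilevel norm equivalences [DK1] give

$$\|v\|_\pm^2\sim\sum_{l,m}(4^l+2^m)\|\Delta^x_l\Delta^t_mv\|^2 .$$

For $0\le l\le j$, let $W_l$ be the spline space with spatial level $l$ and temporal level $\min\{2l,\lceil j/\alpha\rceil\}$. Then $W_j=S_j^\pm$. The component $(l,m)$ occurs first in $W_{l'}$ with $l'=\max\{l,\lceil m/2\rceil\}$, and its weight is $\sim4^{l'}$. Hence

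$$\|v\|_\pm^2\sim\min\Big\{\sum_l4^l\|w_l\|^2:\ v=\sum_lw_l,\ w_l\in W_l\Big\}.$$

Let $T_j$ form linear combinations of the $L_2$-normalized B-splines of all $W_l$, scaled by $2^{-l}$. It is evaluated by successive refinement, and the dimensions of the $W_l$ grow geometrically. ∎

## 3 Optimal Control Problems on Moving Domains

### 3.1 Trace Theorems

In this subsection and the next, (H$_{1/2}$) is assumed. Let $C(\xi,r):=B(x,r)\times((t-r^2,t+r^2)\cap I)$. For $\xi\in\Sigma$ and $r\le1$, conditions (G) and (H$_{1/2}$) give $\sigma(\Sigma\cap C(\xi,r))\sim r^{n+1}$. They also show that $C(\xi,r)$ contains a set of volume $\gtrsim r^{n+2}$ on which $\delta\sim r$. Covering $\Gamma(t)$ by balls of radius $r$ yields, for each spatial cube $K$ of side $h\gtrsim r$,

$$|\{x\in K:\delta(x,t)\le r\}|\lesssim(r/h)\,|K|. \tag{3.1}$$

We use the inequality $\int|w|\,d\mu\lesssim\|\nabla w\|_{L_1}$ for $w\in C_c^\infty(\mathbb R^n)$. It holds for every measure with $\mu(B(x,r))\lesssim r^{n-1}$ [MZ]. Applied to squares at each time, it defines a bounded trace $\operatorname{tr}:V\to L_2(\sigma)$. Mean values over a set $B$ are written $w_B$.

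**Lemma 3.1** *If $w\in V$ vanishes a.e. in $Q$, or a.e. outside $Q$, then $\operatorname{tr}w=0$. If $\operatorname{tr}w=0$, then for all $r>0$*

$$\|w/\delta\|_{L_2(\{\delta\le r\})}\lesssim\|\nabla w\|_{L_2(\{\delta\le Cr\})}. \tag{3.2}$$

**Proof:** Fix $t$ and a ball $B$ of radius $r$ centered on $\Gamma(t)$. The inequality just quoted, a cutoff and Poincaré's inequality give

$$\int_{\Gamma(t)\cap B}|w-w_B|\,d\mathcal H^{n-1}\lesssim\int_{2B}|\nabla w|\,dx. \tag{3.3}$$

If $w$ vanishes on one side, it vanishes on a fixed portion of $B$, so $r^{n-1}|w_B|\lesssim\int_B|\nabla w|$. Summing over a cover of $\Gamma(t)$, we get $\int_{\Gamma(t)}|w|\lesssim\int_{\{\delta\le2r\}}|\nabla w|$. This tends to zero with $r$.

If $\operatorname{tr}w=0$, then (3.3) and (G) give $r^{n-1}|w_B|\lesssim\int_{2B}|\nabla w|$. Given $x$, center $B$ at a nearest boundary point and take the radius $2\delta(x,t)$. As in [Ha], we obtain $|w(x)|\lesssim\delta(x,t)\,\mathcal M(1_{2B}|\nabla w|)(x)$ for a.e. $x$, where $\mathcal M$ is the maximal operator. The maximal theorem proves (3.2). ∎

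In particular, $\operatorname{tr}w$ depends only on $w|_Q$.

Let $\vartheta_{l,k}$ be the multilinear hat functions on the grid with spacing $2^{-l}$ in space and $4^{-l}$ in time. Let $\zeta_l$ be the sum of those whose support meets $\{\delta\le2^{-l}\}$. Then $\zeta_0=1$. Moreover, $\zeta_l=1$ on $\{\delta\le2^{-l}\}$ and, by (H$_{1/2}$), $\zeta_l=0$ outside $\{\delta\le C2^{-l}\}$. The functions $\eta_l:=1_Q(\zeta_l-\zeta_{l+1})$ therefore satisfy

$$\sum_{l\ge0}\eta_l=1_Q,\qquad\delta\sim2^{-l}\text{ on }\operatorname{supp}\eta_l,\qquad|\eta_l|+2^{-l}|\nabla\eta_l|+4^{-l}|\partial_t\eta_l|\lesssim1. \tag{3.4}$$

Let $\mathcal D_\pm$ consist of the functions in $H^0_\pm\cap H^1(\square\times I)$ that vanish near $\Sigma$.

**Lemma 3.2** *Let $v\in H_\pm$, and let $v_l\in H_\pm$ vanish outside $\operatorname{supp}\eta_l$. Then*

$$\Big\|\sum_lv_l\Big\|_\pm^2\lesssim\sum_l\|v_l\|_\pm^2,\qquad\|\eta_lv\|_\pm\lesssim\|v\|_\pm+2^l\|v\|. \tag{3.5}$$

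*If $\operatorname{tr}v=0$, then $1_Qv\in H^0_\pm$ and $\|1_Qv\|_\pm\lesssim\|v\|_\pm$. The set $\mathcal D_\pm$ is dense in $H_\pm^0$.*

**Proof:** For any $x,t,s$, only a bounded number of the $v_l$ can be nonzero at $(x,t)$ or $(x,s)$. This gives the first estimate. The second follows from (2.2) and $D\eta_l\lesssim2^l$.

If $|t-s|\le c\,\delta(x,t)^2$ with $c$ small, then $\delta(x,\cdot)\sim\delta(x,t)$ between $s$ and $t$. Hence

$$\sum_l|\eta_l(x,t)-\eta_l(x,s)|^2\lesssim\min\{1,\ |t-s|^2\delta(x,t)^{-4}\},$$

and so $\sum_l(D\eta_l)^2\lesssim\delta^{-2}$. For $\operatorname{tr}v=0$, (2.2) and (3.2) now give

$$\sum_l\|\eta_lv\|_\pm^2\lesssim\|v\|_\pm^2+\|v/\delta\|^2\lesssim\|v\|_\pm^2 .$$

Thus $1_Qv=\sum_l\eta_lv$ converges in $H_\pm$, with the asserted bound. For the density statement, truncate this series and approximate $v$ in it by a smooth function. ∎

Two consequences will be used often. The norms of $H_\pm$ and $Y_\pm$ are equivalent on $H^0_\pm$. For $\varphi\in H_-^0$, the value $\langle Lv,\varphi\rangle$ depends only on $v|_Q$.

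Next we extend functions from $\Sigma$. For each node $(x,t)$ of level $l$, choose a nearest point $x^*\in\Gamma(t)$. Let $m_{l,k}(u)$ be the $\sigma$-mean of $u$ over $\Sigma\cap C((x^*,t),2^{-l})$. Replace this value by zero if $t=0$ (for the sign $+$) or $t=1$ (for the sign $-$). Put $M_lu:=\sum_km_{l,k}(u)\vartheta_{l,k}$, $M_{-1}:=0$, and

$$E_\pm u:=\sum_{l\ge0}\zeta_l\,(M_l-M_{l-1})u. \tag{3.6}$$

**Theorem 3.3** *The operators $\operatorname{tr}:Y_\pm\to U$ and $E_\pm:U\to H_\pm$ are bounded, and $\operatorname{tr}E_\pm u=u$.*

**Proof:** *The trace.* Let $v$ be smooth and put $g:=|\nabla v|+Dv$. Poincaré's inequality in space and the Cauchy–Schwarz inequality in time give $|v-v_C|_C\lesssim r\,g_C$ for $C=C(\xi,r)$.

For $\xi\in\Sigma$, let $v_l(\xi)$ and $g_l(\xi)$ be the means over $C(\xi,2^{-l})$. Throughout this cylinder, the parabolic maximal function $\mathcal Mg$ is $\gtrsim g_l(\xi)$. Integrate over the part of the cylinder where $\delta\sim2^{-l}$, and then over $\xi$. This gives

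$$\gamma_l^2:=2^{-l}\|g_l\|^2_{L_2(\sigma)}\lesssim\int_{\{\delta\sim2^{-l}\}}(\mathcal Mg)^2,\qquad\text{hence}\qquad\sum_l\gamma_l^2\lesssim\|v\|_\pm^2 .$$

By telescoping, $2^{l/2}\|v-v_l\|_{L_2(\sigma)}\lesssim\sum_{k\ge l}2^{-(k-l)/2}\gamma_k$. Also $|v_l(\xi)-v_l(\xi')|\lesssim2^{-l}g_{l-1}(\xi)$ if $\varrho(\xi,\xi')\le2^{-l}$ and $l\ge1$. Splitting (1.3) according to the dyadic size of $\varrho$, we obtain

$$\|\operatorname{tr}v\|_U^2\lesssim\|v\|^2_{L_2(\sigma)}+\sum_{l\ge1}\big(2^l\|v-v_l\|^2_{L_2(\sigma)}+\gamma_{l-1}^2\big)\lesssim\|v\|_\pm^2 .$$

Density and Lemma 3.1 prove the first assertion.

*A Hardy inequality on $\Sigma$.* Following an argument from [Dy], we show

$$\int_\Sigma t^{-1/2}u^2\,d\sigma\lesssim\|u\|_U^2. \tag{3.7}$$

Let $\Sigma_l:=\Sigma\cap\{4^{-l-1}<t\le4^{-l}\}$ and $b_l:=2^l\int_{\Sigma_l}u^2d\sigma$. For $\xi\in\Sigma_{l+k}$, the points $\xi'\in\Sigma_l$ with $\varrho(\xi,\xi')\le C2^{-l}$ have measure $\gtrsim2^{-l(n+1)}$. For fixed $\xi'$, the corresponding points $\xi$ have measure $\lesssim4^{-k}2^{-l(n+1)}$. Average the inequality $u(\xi)^2\le2u(\xi')^2+2|u(\xi)-u(\xi')|^2$ over $\xi'$ and integrate over $\xi$ to get

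$$b_{l+k}\le C2^{-k}b_l+C2^k\int_{\Sigma_{l+k}}\int_\Sigma\frac{|u(\xi)-u(\xi')|^2}{\varrho^{n+2}}\,d\sigma\,d\sigma .$$

Fix $k$ with $C2^{-k}\le\frac12$. Summing over finitely many $l$ and absorbing the first term proves (3.7).

*The extension.* Let $e_l$ be the $l$th term of (3.6) for the sign $+$. On a cell $R$ of level $l\ge1$ that meets $\operatorname{supp}\zeta_l$,

$$|e_l|+2^{-l}|\nabla e_l|+4^{-l}|\partial_te_l|\lesssim o_R .$$

Here $o_R$ is the largest difference between the nodal values of levels $l$ and $l-1$ that contribute on $R$. Each such value is a mean over a part of $\Sigma$ within $\varrho$-distance $C2^{-l}$ of $R$, or a zero assigned at $t=0$. Therefore

$$c_l^2:=2^{-ln}\sum_Ro_R^2\lesssim2^{l(n+2)}\iint_{\varrho\le C2^{-l}}|u(\xi)-u(\xi')|^2d\sigma\,d\sigma+2^l\int_{\{t\le C4^{-l}\}}u^2d\sigma .$$

With $c_0:=\|u\|_{L_2(\sigma)}$ in this proof, (3.7) gives $\sum_lc_l^2\lesssim\|u\|_U^2$.

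We have $e_l(\cdot,0)=0$ and $2^l\|e_l\|+2^{-l}\|\partial_te_l\|\lesssim c_l$. By real interpolation, the series converges in the temporal part of $\|\cdot\|_+$, with the required bound. By (3.1), the $L_2$-norm of $\nabla e_l$ on the layer $\{2^{-i-1}<\delta\le2^{-i}\}$ is $\lesssim2^{-|i-l|/2}c_l$. Young's inequality then gives convergence and the bound in $V$.

On $\Sigma$ the partial sums of (3.6) equal $M_lu$. The $M_l$ are uniformly bounded on $L_2(\sigma)$, and $M_lu\to u$ in $L_2(\sigma)$ for continuous $u$. Hence $\operatorname{tr}E_+u=u$. ∎

By Lemma 3.2 and summation by parts,

$$Pz:=1_Q\,(z-E_-\operatorname{tr}z)=\sum_{l\ge0}\eta_l\,(z-M_l\operatorname{tr}z) \tag{3.8}$$

defines a bounded operator $P:Y_-\to H_-^0$, which is the identity on $H_-^0$.

### 3.2 Two Estimates for the Time Derivative

On a cylinder one tests with the transform $\sin\mu_kt\mapsto\cos\mu_kt$ of the solution [SZ]. This transform does not preserve supports in $Q$, so we apply it layer by layer.

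**Lemma 3.4** *Let $v\in V^0$ satisfy $|\int v\,\partial_t\varphi|\le\gamma\|\varphi\|_-$ for all $\varphi\in\mathcal D_-$. Then $v\in H_+^0$ and $\|v\|_+\lesssim\gamma+\|v\|_V$.*

**Proof:** Put $w_l:=\eta_lv$. By (3.2), $\sum_l(\|w_l\|_V^2+4^l\|w_l\|^2)\lesssim\|v\|_V^2$. Let $w_{l,k}$ be the sine coefficients of $w_l$. For a fixed integer $K$ set

$$\psi_l:=\sum_{k\le K}w_{l,k}\sqrt2\cos\mu_kt,\qquad\varphi:=\sum_{l\le K}\eta_l\psi_l,\qquad s^2:=\sum_{l,k\le K}\mu_k\|w_{l,k}\|^2_{L_2(\square)}.$$

Then $\varphi\in\mathcal D_-$, and $\|\varphi\|_-\lesssim s+\|v\|_V$ by (2.1) and (3.5). Furthermore,

$$s^2=-\sum_{l\le K}\int w_l\,\partial_t\psi_l=-\int v\,\partial_t\varphi+\sum_{l\le K}\int v\,\psi_l\,\partial_t\eta_l\lesssim\gamma\,(s+\|v\|_V)+\|v/\delta\|^2 .$$

Thus $s\lesssim\gamma+\|v\|_V$. Let $K\to\infty$ and apply (3.5) to $v=\sum_lw_l$. ∎

A function $v\in H_+^0$ need not vanish at $t=1$, so it cannot serve as its own test function. The next lemma supplies a substitute.

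**Lemma 3.5** *For $v\in H_+^0$ and $0<\kappa\le1$ there is $\varphi\in H_-^0$ with*

$$\|\varphi\|_-\lesssim\kappa^{-1}\|v\|_V,\qquad\langle\partial_tv,\varphi\rangle\ge\frac1{2\kappa}\|v-\varphi\|_V^2 .$$

**Proof:** Consider $e(\varphi,w):=\kappa\int\varphi\,\partial_tw+(\varphi,w)_V$ on $V^0\times\mathcal D_+$. This form is continuous in $\varphi$, and $e(w,w)\ge\|w\|_V^2$. By Lions' projection lemma [Li], there is $\varphi\in V^0$ with $\|\varphi\|_V\le\|v\|_V$ and $e(\varphi,w)=(v,w)_V$ for all $w\in\mathcal D_+$.

Lemma 3.4, with time reversed and $\gamma=2\kappa^{-1}\|v\|_V$, shows that $\varphi\in H_-^0$ and gives the first estimate. By density we may take $w=v$. Then

$$\kappa\langle\partial_tv,\varphi\rangle=(v-\varphi,v)_V=\tfrac12\big(\|v-\varphi\|_V^2+\|v\|_V^2-\|\varphi\|_V^2\big)\ge\tfrac12\|v-\varphi\|_V^2 .\qquad∎$$

### 3.3 The Sharp Condition for Well-Posedness

**Theorem 3.6** *Assume (G). Then $L:H_+^0\to(H_-^0)'$ is an isomorphism if and only if (H$_{1/2}$) holds. In that case $(L,\operatorname{tr}):Y_+\to(H_-^0)'\times U$ is also an isomorphism, with bounds depending only on $n,c_0,C_0$ and the bounds for $\mathbf a$.*

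**Proof:** *Sufficiency.* Let $a_0$ and $a_1$ be the coercivity and continuity constants of $a$ on $V$. For $v\in H_+^0$, take $\varphi$ from Lemma 3.5 with $\kappa=\min\{1,a_0/a_1^2\}$. Then

$$\langle Lv,\varphi\rangle\ge\frac1{2\kappa}\|v-\varphi\|_V^2+a_0\|v\|_V^2-a_1\|v\|_V\|v-\varphi\|_V\ge\frac{a_0}2\|v\|_V^2 .$$

Hence $\|v\|_V\lesssim\|Lv\|_{(H^0_-)'}$, and Lemma 3.4 gives $\|v\|_+\lesssim\|Lv\|_{(H^0_-)'}$. By time reversal the adjoint is bounded below as well, so $L$ is an isomorphism. The statement on $(L,\operatorname{tr})$ follows from Lemma 3.2 and Theorem 3.3.

*Necessity.* Let $L$ be an isomorphism. In this part, constants may depend on $\|L^{-1}\|$, and no result of Sections 3.1 and 3.2 is used. We show that a faster motion would force a solution to have almost a jump in time.

Suppose that $r:=d(x_0,t_0)>0$ and $x_0\notin\Omega(s)$, where $0<s-t_0\le1-s$. We claim that

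$$r\lesssim(s-t_0)^{1/2}. \tag{3.9}$$

Let $t_0+\theta(x)^2$ be the first time $t\ge t_0$ with $x\notin\Omega(t)$, and put $\theta(x)=\infty$ if there is none. The function $\theta\ge0$ is lower semicontinuous and is positive on $B(x_0,r)$. Put $\gamma:=4\theta(x_0)/r$. Since $\theta(x_0)^2\le s-t_0$, it suffices to bound $\gamma$ from below. We may assume $\gamma\le\frac14$.

Let $x_1$ minimize $\theta(x)+\gamma|x-x_0|$ over the closed ball of radius $r/2$ about $x_0$, and put $\rho:=\theta(x_1)$. Then $|x_1-x_0|\le r/4$ and $0<\rho\le r/16$. By minimality, $\theta\ge(1-\gamma)\rho$ on $B(x_1,\rho)$. Set

$$t_1:=t_0+(1-\gamma)^2\rho^2,\qquad t_2:=t_0+\rho^2 .$$

Since $x_1\in\Gamma(t_2)$, condition (G) provides a ball $B\subset B(x_1,\rho)$ of radius $c_0\rho$ such that

$$B\times[t_0,t_1)\subset Q,\qquad B\cap\overline{\Omega(t_2)}=\emptyset,\qquad t_2-t_1\le2\gamma\rho^2,\qquad t_2+\rho^2\le1 .$$

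Choose $\psi\in C_c^\infty(\frac12B)$ with mean zero, $\|\psi\|_{L_2}=1$ and $\|\nabla\psi\|_{L_2}\lesssim\rho^{-1}$. Define

$$v(x,t):=\psi(x)\min\{1,\ 4\rho^{-2}(t-t_0)_+\},\qquad g(\varphi):=\int_{\{t<t_1\}}(\varphi\,\partial_tv+\mathbf a\nabla v\cdot\nabla\varphi+v\varphi).$$

By Poincaré's inequality on $B$, $|g(\varphi)|\lesssim\|\varphi\|_V$. The solution $y\in H_+^0$ of $Ly=g$ therefore satisfies $\|y\|_+\lesssim1$.

Test with $(t_1-t)_+(y-v)\in H_-^0$ and use (2.3). This gives $y=v$ for $t<t_1$. In particular,

$$y(\cdot,t)=\psi\qquad\text{for }t_0+\rho^2/4<t<t_1. \tag{3.10}$$

Next let $\zeta\in C_c^\infty(B)$ equal one on $\frac12B$, with $|\nabla\zeta|\lesssim\rho^{-1}$. Since $d$ is continuous, $\zeta y$ vanishes for all $t$ near $t_2$. Test with $\chi(t)\zeta^2y$, where $\chi$ is supported in $(t_2,t)$ and approximates the indicator of this interval. By (2.3), for a.e. $t>t_2$,

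$$\|\zeta y(t)\|_{L_2}^2\lesssim\rho^{-1}\int_{t_2}^t\|\nabla y(t')\|_{L_2}\|\zeta y(t')\|_{L_2}\,dt' .$$

Taking the essential supremum over $(t_2,t)$ gives $\|\zeta y(t)\|_{L_2}\lesssim\rho^{-1}(t-t_2)^{1/2}$. Hence $\|y(t)\|_{L_2(\frac12B)}\le\frac12$ for a.e. $t\in(t_2,t_2+c\rho^2)$, with a fixed $c\le\frac14$. Together with (3.10), this yields

$$1\gtrsim\|Dy\|^2\ge\frac14\int_{t_1-c\rho^2}^{t_1}\int_{t_2}^{t_2+c\rho^2}\frac{dt\,dt'}{|t-t'|^2}\ge\frac14\log\frac1\gamma-C .$$

Thus $\gamma\gtrsim1$, which proves (3.9). The adjoint operator gives the same statement with time reversed.

Now consider $s,t$ such that $|t-s|$ does not exceed the distance from $\{s,t\}$ to $\{0,1\}$. By (3.9), the complements of $\Omega(s)$ and $\Omega(t)$ have Hausdorff distance $\lesssim|t-s|^{1/2}$.

The same holds for the domains themselves. Indeed, let $x\in\Omega(s)$ have distance $r$ from $\Omega(t)$. By (G), $B(x,r)$ contains a ball of radius $\gtrsim r$ inside $\Omega(s)$. Its center is not in $\Omega(t)$, so (3.9) applies to it.

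Hence (H$_{1/2}$) holds for such pairs. An arbitrary interval is split at the points $2^{-k}$ and $1-2^{-k}$. The square roots of the lengths of the pieces sum to $\lesssim|t-s|^{1/2}$, and continuity of $d$ covers the endpoints. ∎

**Remark 3.7** Under (H$_{1/2}$), the sufficiency proof also applies to the exterior of $Q$. So $L$ is invertible on the kernel of the trace on the whole cylinder, and the trace is onto. Consequently the parabolic version of the saddle point operator in [K],

$$\begin{pmatrix}L&\operatorname{tr}'\\ \operatorname{tr}&0\end{pmatrix}:H_+\times U'\to H_-'\times U,$$

is an isomorphism. Its solution generally has a kink along $\Sigma$. To allow high order, we approximate only the restriction to $Q$.

### 3.4 The Optimality System

From now on, (H$_\alpha$) is assumed with $\alpha\in[1/2,1]$. Put

$$c(y,v):=\omega(y,v)_Z+(\operatorname{tr}y,\operatorname{tr}v)_U .$$

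By Theorem 3.6, $L:Y_+\to(H_-^0)'$ is onto, and the bounded form $c$ is coercive on its kernel. Therefore (1.1), (1.2) has a unique solution, with a unique adjoint state $z\in H_-^0$, and both depend boundedly on the data. The optimal control is $u=\operatorname{tr}y$.

We regard $z$ as an element of $Y_-$ and impose its boundary condition as a separate equation. The optimality conditions become

$$\begin{aligned}c(y,v)+\langle Lv,Pz\rangle&=\omega(y_\square,v)_Z&&\text{for all }v\in H_+,\\ \langle Ly-f,P\varphi\rangle&=0&&\text{for all }\varphi\in H_-,\\ \operatorname{tr}z&=0.\end{aligned} \tag{3.11}$$

Because of $P$, no boundary integral containing a normal velocity occurs.

### 3.5 Stability of the Finite-Dimensional Systems

By (H$_\alpha$), $d$ varies by $O(h_j)$ on the support of a B-spline of level $j$. Call $k=(i,m)$ *active* if $\operatorname{supp}\beta_k$ meets $Q$. By (G), there is a fixed level $j_0$ such that, for $j\ge j_0$, each active $k$ has a cell $K(k)$ within distance $O(h_j)$ of $\operatorname{supp}\beta_i$ with $K(k)\times I_m\subset Q$.

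We choose $K(k)\subset\operatorname{supp}\beta_i$ whenever this is possible, and then call $k$ *inner*. For inactive $k$ put $K(k):=K_i$. Define

$$R_jv:=\sum_k(\lambda_i^{K(k)}\otimes\lambda_m)(v)\,\beta_k,\qquad Y_j^\pm:=(R_jS_j^\pm)|_Q .$$

These are extended splines in the sense of [HRW], with the extension acting in space only.

**Lemma 3.8** *The operators $R_j$ are uniformly bounded on $H_\pm$ and on $Y_\pm$, and $R_j$ is the identity on $Y_j^\pm$. Every $y\in Y_j^\pm$ has an extension $\tilde y\in S_j^\pm$ with $\|\tilde y\|_\pm\lesssim\|y\|_{Y_\pm}$. For $v\in H_\pm\cap H^{p+1}(\square\times I)$,*

$$\operatorname{dist}_{Y_\pm}(v|_Q,Y_j^\pm)\lesssim h_j^p\|v\|_{H^{p+1}(\square\times I)}. \tag{3.12}$$

**Proof:** The functional $\lambda_i^{K(k)}-\lambda_i^{K_i}$ annihilates polynomials of degree $p$. The Bramble–Hilbert lemma at each time, followed by (2.5), gives

$$\|(R_j-\Pi_j)v\|_\pm\lesssim h_j^{q-1}\|\nabla^qv\|,\qquad1\le q\le p+1 .$$

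With $q=1$ and (2.4), $R_j$ is bounded on $H_\pm$. The active coefficients of $R_jv$ depend only on $v|_Q$, so $R_j$ acts boundedly on $Y_\pm$.

On $S_j^\pm$, the operator $R_j$ changes only active coefficients that are not inner. The new value for $k=(i,m)$ depends only on the coefficients $(i',m)$ with $K(k)\subset\operatorname{supp}\beta_{i'}$, and these are inner. Hence $R_j^2=R_j$ on $S_j^\pm$.

For $y\in Y_j^\pm$, let $\tilde y$ be $R_j$ applied to the extension of minimal norm. Finally, $(R_j^2v)|_Q\in Y_j^\pm$ and $\|v-R_j^2v\|_\pm\lesssim\|v-R_jv\|_\pm$. So (3.12) follows from (2.6) and the case $q=p+1$. ∎

Let $S_j^{0,\pm}\subset H_\pm^0$ be spanned by the B-splines whose closed support lies in $Q$. These spaces are nested. Let $\Pi_j^0w$ be the corresponding part of $\Pi_jw$, and let $\Pi_j^\Sigma w$ be the part formed by the B-splines whose support meets $\Sigma$.

If $w\in V$ and $\operatorname{tr}w=0$, then local $L_2$-stability, (3.2) and (2.5) give

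$$h_j^{-1}\|\Pi_j^\Sigma w\|+\|\Pi_j^\Sigma w\|_\pm\lesssim\|\nabla w\|_{L_2(\{\delta\le Ch_j\})}. \tag{3.13}$$

For $w\in V^0$ one has $\Pi_j^0w=\Pi_jw-\Pi_j^\Sigma w$. Thus $\Pi_j^0$ satisfies (2.4) on functions that vanish outside $Q$.

**Proposition 3.9** *There is $\nu_0$ such that, for all $j\ge j_0$ and $\nu\ge\nu_0$,*

$$\|v\|_+\lesssim\sup_{\varphi\in S_{j+\nu}^{0,-}}\frac{\langle Lv,\varphi\rangle}{\|\varphi\|_-},\qquad v\in S_j^{0,+}.$$

*The constant is independent of $j$ and $\nu$. The same holds for the adjoint, with the signs exchanged.*

**Proof:** Denote the supremum by $r$. Put $\varepsilon:=2^{-\nu/2}$, and let $\Pi^0$ be the operator $\Pi^0_{j+\nu}$ for the sign $-$. By (2.4) and (2.5),

$$|\langle\partial_tv,\varphi-\Pi^0\varphi\rangle|\lesssim\varepsilon\|v\|_+\|\varphi\|_-,\qquad\varphi\in H_-^0. \tag{3.14}$$

The function $v-\Pi^0v$ is $v(\cdot,1)$ times the last temporal B-spline of level $j+\nu$. An inverse estimate on the last time cell of level $j$ gives $\|v-\Pi^0v\|_V\lesssim\varepsilon\|v\|_V$.

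Take $\varphi$ from Lemma 3.5. Then $\|v-\Pi^0\varphi\|_V\lesssim\varepsilon\|v\|_V+\|v-\varphi\|_V$, and so

$$\langle Lv,\Pi^0\varphi\rangle\ge\frac1{2\kappa}\|v-\varphi\|_V^2+a_0\|v\|_V^2-C\|v\|_V\|v-\varphi\|_V-C\frac\varepsilon\kappa\|v\|_+\|v\|_V .$$

Fix $\kappa$ so small that the first three terms add up to at least $\frac{a_0}2\|v\|_V^2$. Since $\|\Pi^0\varphi\|_-\lesssim\|v\|_V$, we obtain $\|v\|_V\lesssim r+\varepsilon\|v\|_+$.

For arbitrary $\varphi\in H_-^0$, (3.14) now gives

$$|\langle\partial_tv,\varphi\rangle|\le|\langle Lv,\Pi^0\varphi\rangle|+|a(v,\Pi^0\varphi)|+C\varepsilon\|v\|_+\|\varphi\|_-\lesssim(r+\varepsilon\|v\|_+)\|\varphi\|_- .$$

By Lemma 3.4, $\|v\|_+\lesssim r+\varepsilon\|v\|_+$. The last term is absorbed when $\nu$ is large. ∎

**Lemma 3.10** *For $y\in Y_j^\pm$ and $\nu\ge0$ there is $y^0\in S_{j+\nu}^{0,\pm}$ with*

$$\|y-y^0\|_{Y_\pm}\lesssim\|\operatorname{tr}y\|_U+2^{-\nu/2}\|y\|_{Y_\pm}.$$

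**Proof:** Take $\tilde y$ from Lemma 3.8. Put $g:=E_\pm\operatorname{tr}y$, $w:=\tilde y-g$ and $y^0:=\Pi^0_{j+\nu}w$. Since $\Pi_{j+\nu}\tilde y=\tilde y$,

$$y-y^0=\Pi_{j+\nu}g+\Pi^\Sigma_{j+\nu}w\qquad\text{in }Q .$$

As $\operatorname{tr}w=0$, (2.4) and (3.13) bound the norm of the right hand side by a multiple of

$$\|g\|_\pm+\|\nabla\tilde y\|_{L_2(\{\delta\le Ch_{j+\nu}\})}.$$

The first term is $\lesssim\|\operatorname{tr}y\|_U$. At each time, $\tilde y$ is a polynomial on every spatial cell of level $j$. So (3.1) bounds the second term by $C2^{-\nu/2}\|\nabla\tilde y\|$. ∎

We can now state the discrete problems. Let $j':=j+2\nu$, and recall the norm $|\cdot|_{j'}$ from (2.7).

**Boundary Value Problem (P1):** Given $f$ and $u\in U$, minimize over $y\in Y_j^+$

$$\Phi_j(y):=|\langle Ly-f,P\,\cdot\,\rangle|_{j'}^2+\|\operatorname{tr}y-u\|_U^2 .$$

**Control Problem (P2):** Given $f$ and $y_\square$, minimize over $(y,z)\in Y_j^+\times Y_j^-$

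$$\Phi_j(y,z):=|c(y,\cdot)+\langle L\,\cdot\,,Pz\rangle-\omega(y_\square,\cdot)_Z|_{j'}^2+|\langle Ly-f,P\,\cdot\,\rangle|_{j'}^2+\|\operatorname{tr}z\|_U^2 .$$

To treat both at once, let $\mathcal Y$ be $Y_+$ or $Y_+\times Y_-$, and let $\mathcal Y_j$ be its discrete subspace. Let $W\in\mathcal Y$ be the solution of (1.2) or (3.11), respectively.

**Theorem 3.11** *Assume (G) and (H$_\alpha$) with $\alpha\in[1/2,1]$, and fix a sufficiently large $\nu$, independent of $j$. Then for all $j\ge j_0$, each of (P1) and (P2) has a unique solution $W_j$, and*

$$\|W-W_j\|_{\mathcal Y}\lesssim e_j:=\operatorname{dist}_{\mathcal Y}(W,\mathcal Y_j). \tag{3.15}$$

*For (P2), the control $u_j:=\operatorname{tr}y_j$ satisfies $\|u-u_j\|_U\lesssim e_j$. One always has $e_j\to0$. If the components of $W$ have extensions in $H_\pm\cap H^{p+1}(\square\times I)$, then $e_j=O(h_j^p)$.*

**Proof:** Let $\Phi_j^0$ be the functional with zero data. It is bounded by $C\|\cdot\|_{\mathcal Y}^2$ on $\mathcal Y$. We show that

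$$\Phi_j^0\sim\|\cdot\|_{\mathcal Y}^2\qquad\text{on }\mathcal Y_j. \tag{3.16}$$

Put $\varepsilon:=2^{-\nu/2}$. For $y\in Y_j^+$, take $y^0$ from Lemma 3.10 and apply Proposition 3.9 on level $j+\nu$. Since $P$ is the identity on $S_{j'}^{0,-}$,

$$\|y^0\|_+\lesssim|\langle Ly,P\,\cdot\,\rangle|_{j'}+\|y-y^0\|_{Y_+}.$$

After absorbing $\varepsilon\|y\|_{Y_+}$, we obtain

$$\|y\|_{Y_+}\lesssim|\langle Ly,P\,\cdot\,\rangle|_{j'}+\|\operatorname{tr}y\|_U. \tag{3.17}$$

This is (3.16) for (P1).

For (P2), put $r^2:=\Phi_j^0(y,z)$ and take $z^0$ from Lemma 3.10. Since $Pz^0=z^0$,

$$\|z-z^0\|_{Y_-}+\|Pz-z^0\|_-\lesssim r+\varepsilon\|z\|_{Y_-}.$$

The adjoint version of Proposition 3.9 and the first term of $\Phi_j^0$ give $\|z^0\|_-\lesssim r+\|y\|_{Y_+}+\varepsilon\|z\|_{Y_-}$. For small $\varepsilon$ it follows that

$$\|z\|_{Y_-}+\|z^0\|_-\lesssim r+\|y\|_{Y_+}. \tag{3.18}$$

Now test the first residual with the extension $\tilde y$ from Lemma 3.8, and the second with $z^0$:

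$$\begin{aligned}\|\operatorname{tr}y\|_U^2\le c(y,y)&=\big(c(y,y)+\langle Ly,Pz\rangle\big)-\langle Ly,Pz^0\rangle-\langle Ly,Pz-z^0\rangle\\&\lesssim r\|y\|_{Y_+}+r\|z^0\|_-+\|y\|_{Y_+}\big(r+\varepsilon\|z\|_{Y_-}\big).\end{aligned}$$

With (3.17) and (3.18), this gives $\|y\|_{Y_+}^2\lesssim r^2+r\|y\|_{Y_+}+\varepsilon\|y\|_{Y_+}^2$. The constants do not depend on $\nu$. So for large $\nu$ we get $\|y\|_{Y_+}+\|z\|_{Y_-}\lesssim r$, which proves (3.16).

Existence and uniqueness of $W_j$ follow. The exact solution makes all residuals vanish, so $\Phi_j(\cdot)=\Phi_j^0(\cdot-W)$. For any $W'\in\mathcal Y_j$, minimality of $W_j$ yields

$$\|W_j-W'\|_{\mathcal Y}\lesssim\Phi_j^0(W_j-W')^{1/2}\le2\,\Phi_j^0(W'-W)^{1/2}\lesssim\|W'-W\|_{\mathcal Y}.$$

This proves (3.15). The remaining statements follow from Theorem 3.3, (3.12) and the density of smooth functions. ∎

## 4 Iterative Solution of the Coupled System

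The assumptions of Theorem 3.11 remain in force. Since $\nu$ is fixed, $N_{j'}\sim N_j$. Let $F$ denote the norm of the data: that of $(f,u)$ in $(H^0_-)'\times U$, or that of $(f,y_\square)$ in $(H^0_-)'\times V$.

### 4.1 An Inexact Gradient Method

We parametrize $\mathcal Y_j$ by $W(\mathbf x):=(R_jT_j\mathbf x)|_Q$, componentwise in the case of (P2). Then

$$\Phi_j(W(\mathbf x))=\mathbf x^T\mathbf G_j\mathbf x-2\,\mathbf g_j^T\mathbf x+\text{const}$$

with a symmetric matrix $\mathbf G_j$. Let $|\mathbf x|_*$ be the Euclidean distance from $\mathbf x$ to the kernel of $W(\cdot)$.

**Proposition 4.1** *One has $\mathbf x^T\mathbf G_j\mathbf x\sim\|W(\mathbf x)\|_{\mathcal Y}^2\sim|\mathbf x|_*^2$. Hence the nonzero eigenvalues of $\mathbf G_j$ lie in an interval $[c_*,C_*]\subset(0,\infty)$ independent of $j$.*

**Proof:** The first equivalence is (3.16). Boundedness of $R_jT_j$ gives $\|W(\mathbf x)\|_{\mathcal Y}\lesssim|\mathbf x|_*$. By Lemma 3.8 and Proposition 2.1, $W(\mathbf x)$ has an extension $T_j\mathbf x'$ with $|\mathbf x'|\lesssim\|W(\mathbf x)\|_{\mathcal Y}$. Since $R_j$ is the identity on $\mathcal Y_j$, we have $W(\mathbf x')=W(\mathbf x)$. Thus $|\mathbf x|_*\le|\mathbf x'|$. ∎

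The gradient step

$$\mathbf x^{(i+1)}=\mathbf x^{(i)}-C_*^{-1}\big(\mathbf G_j\mathbf x^{(i)}-\mathbf g_j\big) \tag{4.1}$$

therefore reduces the error in $|\cdot|_*$ by the factor $1-c_*/C_*$.

Suppose that $(\cdot,\cdot)_U$ is replaced on the spline traces by a form that differs from it by at most $\epsilon\|\cdot\|_U\|\cdot\|_U$. Then one step changes by at most $C\epsilon(|\mathbf x^{(i)}|_*+F)$. Since $\|W_j\|_{\mathcal Y}\lesssim F$, there are $\epsilon_*>0$ and $\theta<1$, independent of $j$, such that for $\epsilon\le\epsilon_*$ the perturbed iterates satisfy

$$\|W(\mathbf x^{(i)})-W_j\|_{\mathcal Y}\lesssim\theta^i\,\|W(\mathbf x^{(0)})-W_j\|_{\mathcal Y}+\epsilon F. \tag{4.2}$$

### 4.2 Computational Work

We count arithmetic operations, and regard the load vectors and the entries of the sparse and Toeplitz matrices below as given. There are $O(N_j)$ such numbers on level $j$.

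**Lemma 4.2** *For each fixed $s>0$, one step (4.1) with $\epsilon\le\epsilon_*2^{-sj}$ can be performed in $O(N_j)$ operations.*

**Proof:** The maps $T_j$, $T_{j'}$, $R_j$, the refinement from level $j$ to level $j'$, their transposes and the matrix of $(\cdot,\cdot)_Z$ all have linear cost. It remains to treat two nonlocal forms on level $j'$. We write $h,\tau,N$ for the parameters of that level and note that $h^{-n-1}\lesssim N$.

*The form $\langle Lv,P\varphi\rangle$.* Write

$$P\varphi=P^{\rm loc}\varphi-\sum_{l<j'}\sum_km_{l,k}(\operatorname{tr}\varphi)\,\eta_l\vartheta_{l,k}.$$

By (3.8), $P^{\rm loc}$ enlarges supports by $O(h)$ in space and by $O(h^2)\le O(\tau)$ in time. Its contribution is thus a matrix with $O(N)$ nonzero entries.

The contribution of the double sum is a product of two matrices, with entries $\langle L\beta,\eta_l\vartheta_{l,k}\rangle$ and $m_{l,k}(\operatorname{tr}\beta)$, where $\beta$ runs through the B-splines. On level $l$ only $O(2^{l(n+1)})$ nodes occur. Each interacts with $O\big((2^{-l}/h)^n(1+4^{-l}/\tau)\big)$ B-splines. The number of nonzero entries is therefore

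$$\lesssim h^{-n}\sum_{l<j'}\big(2^l+2^{-l}/\tau\big)\lesssim h^{-n}\big(h^{-1}+\tau^{-1}\big)\lesssim N .$$

*The form $(\cdot,\cdot)_U$.* Put $r:=h^{n/(n+1)}$ and $r':=h^b$, where $\frac n{n+1}<b<\frac{n+1}{n+2}$. On $\Sigma$, periodic and Euclidean distances agree. A smooth cutoff splits the kernel $\varrho^{-n-2}$ into a part $k_0$ supported in $\{\varrho\le2r\}$ and a smooth part $k_1(\xi-\xi')$ supported in $\{\varrho\ge r\}$.

Only $O(hN)$ B-splines meet $\Sigma$. Through $k_0$, each of them interacts with

$$O\big((r/h)^{n-1}(1+r^2/\tau)\big)=O\big((r/h)^{n+1}\big)=O(h^{-1})$$

others. This gives $O(N)$ entries.

The $L_2(\sigma)$ term is local. The contribution of $k_1$ is a weighted $L_2(\sigma)$ product, which is also local, plus

$$-2\iint k_1(\xi-\xi')\,u(\xi)v(\xi')\,d\sigma\,d\sigma .$$

In this term, interpolate $k_1(\xi-\xi')$ in both arguments by piecewise polynomials of coordinate degree $q-1$. Use equispaced nodes on cells of size $r'$ in space and $r'^2$ in time. The uniform error is $\lesssim r^{-n-2}(r'/r)^q$. For a sufficiently large fixed $q$, this meets the tolerance on all but finitely many levels. On those levels we use the exact matrix.

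The interpolated kernel is a multilevel Toeplitz matrix. The FFT applies it in $O(r'^{-n-2}\log(1/h))=O(h^{-n-1})$ operations. The matrix of $\sigma$-integrals of B-splines against the interpolation basis has $O\big(hN(1+\tau/r'^2)\big)=O(N)$ nonzero entries. ∎

**Algorithm NESTED**

STEP 1: Set $j:=j_0$ and $\widetilde W_{j_0-1}:=0$.

STEP 2: Refine the stored spline extension of $\widetilde W_{j-1}$ to level $j$. Write it as $T_j\mathbf x^{(0)}$, using only the B-splines of the finest level.

STEP 3: Perform $i_*$ steps (4.1) as in Lemma 4.2. Store $R_jT_j\mathbf x^{(i_*)}$, and let $\widetilde W_j$ be its restriction to $Q$.

STEP 4: If $j<J$, increase $j$ by one and return to STEP 2.

**Theorem 4.3** *Assume (G) and (H$_\alpha$) with $\alpha\in[1/2,1]$, let $\nu$ be as in Theorem 3.11, and let $s>0$. There is $i_*$, independent of $J$ and of the data, such that for both (P1) and (P2) Algorithm NESTED yields*

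$$\|W-\widetilde W_J\|_{\mathcal Y}\le C_s\,2^{-sJ}\Big(F+\max_{j_0\le j\le J}2^{sj}e_j\Big).$$

*With the matrix and load entries given, it needs $O(N_J)$ arithmetic operations. In particular, if $e_j=O(2^{-sj})$, then the state has error $O(2^{-sJ})$ in $Y_+$. For (P2), so does the optimal control in the norm (1.3).*

**Proof:** The initial guess on level $j$ is $R_j\widetilde W_{j-1}$, and $R_jW_j=W_j$. By Lemma 3.8 and (4.2),

$$\|\widetilde W_j-W_j\|_{\mathcal Y}\le C\theta^{i_*}\|\widetilde W_{j-1}-W_j\|_{\mathcal Y}+C2^{-sj}F .$$

Choose $i_*$ with $C\theta^{i_*}\le2^{-s-1}$, and put $\tilde e_j:=\|W-\widetilde W_j\|_{\mathcal Y}$. By (3.15),

$$2^{sj}\tilde e_j\le\tfrac12\,2^{s(j-1)}\tilde e_{j-1}+C\big(2^{sj}e_j+F\big),\qquad\tilde e_{j_0-1}\lesssim F .$$

The error bound follows by induction, and Theorem 3.3 transfers it to the control. By Lemma 4.2, the total work is $\lesssim\sum_{j\le J}N_j\lesssim N_J$. ∎

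We close with the limits of these results. Condition (G) allows merging and pinch-off, but it excludes the birth of a component or a hole from a point. The constants, including $\nu$, are not made explicit and may grow with $\omega$. The rate $h^p$ requires a smooth solution, and no regularity theory for (3.11) is developed here. Quadrature of the matrix entries is not analyzed, and no numerical experiments are reported.
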